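# The Limits of Dynamic Routing in Stochastic Queueing Networks with Non-Overlapping Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much delay a dynamic policy can save over the optimal static routing policy, which is the target of the learning algorithm of Fu and Modiano. We consider a fixed number of non-overlapping paths of at most $H$ links, with independent, bounded, i.i.d. arrivals and services and total spare capacity $\epsilon$. The mean backlog can then be of order $H/\epsilon$. We prove that no policy, even one that knows the future, saves more than $O(\sqrt{H\ln H}/\epsilon)$, and that this is tight up to the factor $\sqrt{\ln H}$. We then consider paths that each consist of $H$ identical links of positive variance, under a load that no single path can carry. If the links are on–off, or the traffic is sufficiently heavy, the best saving for large $H$ is $\Theta(H^{1/3}/\epsilon)$, a fraction $\Theta(H^{-2/3})$ of the delay. A round-robin rule that never observes a queue attains this order. Finally, on long, heavily loaded on–off paths of unequal variance, Join-the-Shortest-Queue is worse than static routing by a constant factor.**

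## I. Introduction

In minimum delay routing, a source divides its traffic among paths so that packets spend as little time as possible in the network. The classical formulation takes the delay function as given [2]. Fu and Modiano [1] observed that in a stochastic queueing network this function depends on unknown service distributions, and they proposed an algorithm that learns the best *static* policy. They state its convergence under a convexity condition, which they report to hold for non-overlapping paths.

Faster learning of the same policy cannot lower the long-run delay. Any such improvement must come from a larger class of policies, and the experiments in [1] leave open how much is available. On identical parallel links, Join-the-Shortest-Queue (JSQ) beats the learned policy. On paths built from deterministic, Poisson and bursty links, the learned policy beats JSQ. The optimal dynamic policy for the second network is unknown.

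For single-hop networks the answer is classical. JSQ pools $K$ similar links into one resource, and in heavy traffic it improves on static routing by a factor of order $K$ [3], [4]. A randomized variant retains this pooling under travel delays [5].

In this paper, we show that this advantage disappears on multi-hop paths. Consider $K$ non-overlapping paths of at most $H$ links, with spare capacity $\epsilon$.

- For arbitrary bounded link distributions and fixed $K$, no policy lowers the mean backlog by more than $O(\sqrt{H\ln H}/\epsilon)$ (Theorem 1). A two-path example attains order $\sqrt H/\epsilon$ (Proposition 5).
- Suppose that each path has $H$ identical links of positive variance, and that no single path can carry the load. For on–off links, and for all bounded links in sufficiently heavy traffic, the ratio of optimal static to optimal dynamic delay is $1+\Theta(H^{-2/3})$ (Theorem 2).
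- On heavily loaded paths of identical random links, two hops already remove the factor $K$, provided the arrival variance per path stays bounded (Corollary 1). On long, heavily loaded on–off paths, JSQ can instead *lose* a factor arbitrarily close to $K$ (Proposition 6).

The closest earlier work concerns a single uncontrolled line. Baccelli, Borovkov and Mairesse [6] showed that the delay per station in a long line converges to a limit that depends on the input only through its rate. That limit is a Legendre transform of a percolation constant; see [7] for the discrete-time model. Their input is stationary and independent of the services, which excludes feedback. We use a finite-$H$ version of this transform, show that it bounds every policy, and determine how far static routing is from it.

The principle that feedback loses its value over long horizons appears in inventory theory, where constant orders are nearly optimal for long lead times [8]. The exponent $1/3$ is the known fluctuation exponent of solvable percolation models [9], [10]. We are not aware of an earlier bound of either order on the value of dynamic routing.

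Section II gives the model, and Section III proves the lower bound. Section IV compares it with static routing. Section V treats three example networks, and Section VI concludes.

## II. Model and Problem Formulation

### A. Network Model

We use the model of [1] with $K$ link-disjoint paths, each having at most $H$ links. In slot $t$, $a(t)\in\{0,\dots,C_a\}$ packets arrive, with mean $\lambda>0$. Link $e$ offers service $c_e(t)\in\{0,\dots,C_0\}$. These sequences are i.i.d. in time and mutually independent. The queues start empty and satisfy
$$Q_e(t)=[Q_e(t-1)+a_e(t)-c_e(t)]^+,$$
where $a_e(t)$ counts the packets that reach $e$ in slot $t$. A served packet reaches the next link in the same slot. (If it needs one more slot, shift the clock of the $h$-th link by $h-1$. Theorems 1 and 2 are unaffected.)

Let $\mu_k>0$ be the smallest mean service rate on path $k$, and let $Z_k(t)$ be the total backlog of that path. The *spare capacity* is
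$$\epsilon:=\sum_k\mu_k-\lambda>0 .$$

### B. Problem Formulation

A *policy* $\pi$ splits each $a(t)$ into path arrivals $a_1(t),\dots,a_K(t)$. It may be randomized, and it may depend on all past and future arrivals and services. It is *causal* if it uses only the past and the current arrivals. Its cost is
$$D^\pi:=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_k\mathbb E Z_k(t).$$
As in [1], we measure delay by this backlog, following Little's law.

The static policy $\boldsymbol r$ picks path $k$ with probability $r_k$, using either one independent draw per packet or one per slot. Our results hold under both conventions. Its cost is the delay function $D(\boldsymbol r)$. Let
$$V:=\max_{\boldsymbol r}\sum_k\operatorname{Var}a_k(t).$$
Then $V\le C_a^2$, and with one draw per packet also $V\le\lambda+\operatorname{Var}a(t)$.

**Definition 1.** *$D^*$ is the infimum of $D(\boldsymbol r)$ over routing vectors with $\lambda r_k<\mu_k$ for all $k$. $D_{\rm dyn}$ and $D_{\rm opt}$ are the infima of $D^\pi$ over causal policies and over all policies, respectively.*

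Thus $D_{\rm opt}\le D_{\rm dyn}\le D^*$. We bound $D^*-D_{\rm opt}$ from above and $D^*-D_{\rm dyn}$ from below.

## III. The Window Lower Bound

### A. Overview

The backlog of a path is at least its input during the last $n$ slots, minus the number of packets it could carry from end to end within those slots. A policy can correlate these two quantities arbitrarily. If $n$ is fixed in advance, however, the correlation does not affect the mean of their difference. After averaging over time, only the long-run rate of each path remains.

### B. Details of the Bound

Fix a path and drop its index. Number its links $h=1,2,\dots$, and let $A(s,t)$ be its input in slots $s+1,\dots,t$. Define
$$S(s,t):=\min_{h_{s+1}\le\dots\le h_t}\ \sum_{u=s+1}^t c_{h_u}(u),\qquad S(t,t):=0 .$$
The cumulative output of link $h$ is $O_h(t)=\min_{0\le s\le t}[O_{h-1}(s)+\sum_{u=s+1}^tc_h(u)]$, where $O_0(t)=A(0,t)$. Iterating gives the standard formula (see [7])
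$$Z(t)=\max_{0\le s\le t}\,[A(s,t)-S(s,t)].\tag{1}$$
Cutting a minimizing sequence in two gives
$$S(s,t)\ge S(s,u)+S(u,t)\qquad(s\le u\le t).\tag{2}$$

Put $g(n):=\mathbb ES(0,n)$ and
$$\varphi(x):=\sup_{n\ge0}\,[xn-g(n)],\qquad \Phi(y):=\inf\Big\{\sum_k\varphi_k(x_k):x_k\ge0,\ \sum_kx_k=y\Big\}.$$
The function $\varphi$ is nonnegative, nondecreasing and convex, and $\varphi(0)=0$. Since $g(n)\le\mu n$, it is infinite for $x>\mu$. The function $\Phi$ is nonnegative and convex.

**Proposition 1.** *Under any policy, suppose that $\mathbb EA_k(0,T)/T\to x_k$ along a sequence $T\to\infty$. Along that sequence,*
$$\liminf\frac1T\sum_{t=1}^T\mathbb EZ_k(t)\ge\varphi_k(x_k).$$
*Consequently $D_{\rm opt}\ge\Phi(\lambda)$.*

*Proof.* Fix $n\ge1$, take $s=t-n$ in (1), and sum over $n\le t\le T$. All but at most $2n$ slots belong to exactly $n$ of these windows. Hence
$$\sum_{t=1}^T\mathbb EZ_k(t)\ge n\,\mathbb EA_k(0,T)-2C_an^2-Tg_k(n).$$
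Divide by $T$, pass to the limit, and maximize over $n$.

For the last claim, take a sequence that attains the liminf in $D^\pi$, and a subsequence along which all the rates converge. The limiting rates sum to $\lambda$. ∎

*Remark:* The bound also covers policies that idle links or keep packets in a source queue, such as BackPressure. Count each packet, from its arrival, as belonging to the path that it eventually takes (any path if it takes none). Then (1) holds with "$\ge$", which is all that the proof uses.

## IV. Theoretical Analysis

We now compare $D^*$ with $\Phi(\lambda)$.

### A. Conditions on the Links

Theorem 1 needs no further assumption. Theorem 2 uses the following two.

**Condition 1:** Each path $k$ has exactly $H$ links, with a common service distribution $\nu_k$ of mean $\mu_k$ and variance $v_k$.

**Condition 2:** Every $v_k$ is positive, and at least one of the following holds.

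1. Every $\nu_k$ is *on–off*, that is, supported on two points $\{0,b_k\}$.
2. $\epsilon\ln(2+H/\epsilon)\le H^{-2/3}$.

The parallel paths simulated in [1] are each built from one link type, and the bursty type is on–off.

### B. Preliminaries

This subsection concerns one path, with time extended to all integers. An *input* $\xi$ is a bounded, nonnegative i.i.d. sequence that is independent of the services. Here inputs and services may be real-valued. Write $A(n):=A(-n,0)$, $S(n):=S(-n,0)$, and
$$Y(n):=A(n)-S(n),\qquad F(\xi):=\mathbb E\sup_{n\ge0}Y(n).$$
For the constant input $x$ we write $F(x)$. By (1), $\mathbb EZ(t)$ increases to $F(\xi)$, so
$$D(\boldsymbol r)=\sum_kF_k(a_k).$$
If $\xi$ has mean $x$, then $\varphi(x)=\sup_n\mathbb EY(n)\le F(\xi)$. Our task is to bound the cost of exchanging this supremum and expectation.

Besides textbook inequalities, we use four known results.

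**Lemma 1** (Kingman [11])**.** *A random walk started at zero, with i.i.d. steps of mean $-\delta<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\delta)$.*

In particular, for an input of mean $x$,
$$F(\xi)\le F(x+\delta)+\frac{\operatorname{Var}\xi}{2\delta}.\tag{3}$$

**Lemma 2** (Hsu and Burke [12]; see also [7])**.** *A stationary queue with Bernoulli$(x)$ arrivals and Bernoulli$(\mu)$ services, $x<\mu$, has i.i.d. Bernoulli$(x)$ departures and mean length $x(1-\mu)/(\mu-x)$. For $H$ such links in series, therefore, $F=Hx(1-\mu)/(\mu-x)$.*

**Lemma 3** (Johansson [9, Section 5.1])**.** *Take $H$ Bernoulli$(\mu)$ links with $0<\mu<1$. Let $n\ge1$, $N=n+H-1$, and $\omega(y)=\binom Ny\mu^y(1-\mu)^{N-y}$. Then $S(n)$ has the distribution of $\min_iy_i$, where $(y_1,\dots,y_H)\in\{0,\dots,N\}^H$ has probability proportional to*
$$\prod_{i<j}(y_i-y_j)^2\prod_i\omega(y_i).$$

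The result in [9] is stated for a maximal path sum and the largest point. The form above follows by applying it to the weights $1-c_h(u)$ and reflecting $y\mapsto N-y$.

**Lemma 4** (Komlós, Major and Tusnády [13])**.** *A random walk $W$ with bounded i.i.d. steps can be coupled with a Gaussian walk $W'$ of the same mean and variance so that, for all $n\ge1$ and $u\ge0$,*
$$\mathbb P\Big(\max_{j\le n}|W(j)-W'(j)|>C\ln n+u\Big)\le Ce^{-u/C}.$$
*The constant $C$ depends only on the step distribution.*

Our first estimate shows that a small increase in rate pays for the exchange of supremum and expectation, up to a term that is only logarithmic in the path length. Throughout, let
$$L:=2+\ln(2H+1).$$

**Proposition 2.** *Consider any path of at most $H$ links whose smallest mean rate is $\mu$, and let $0\le x<\mu$.*

*(a) $F(x)\le HC_0^2/(4(\mu-x))$.*

*(b) If $0<\delta\le\mu-x$, then $F(x)\le\varphi(x+\delta)+C_0^2L/\delta$.*

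*Proof.* By scaling, assume $C_0=1$.

(a) Replace each input and service value $z\in[0,1]$ by a conditionally independent Bernoulli$(z)$ variable. Since $\sup_nY(n)$ is a supremum of linear functions of these values, Jensen's inequality shows that $F$ does not decrease. Nor does it decrease when we then thin all services to mean $\mu$. Now apply Lemma 2 and $x(1-\mu)\le1/4$.

(b) For an integer $m\ge1$ and $\theta>0$, part (a) gives
$$\mathbb E\max_{n\le m}Y(n)\le\theta m+F\big((\mu-\theta)^+\big)\le\theta m+\frac H{4\theta}.$$
Optimizing $\theta$ yields
$$\mathbb E\max_{n\le m}Y(n)\le\sqrt{Hm},\tag{4}$$
which also holds for $m=0$.

Let $\ell=\lceil1/(H\delta^2)\rceil$ and $U_i=\max_{i\ell\le n<(i+1)\ell}Y(n)$ for $i\ge0$. By (2), (4) and stationarity,
$$\mathbb EU_i\le xi\ell-g(i\ell)+\sqrt{H(\ell-1)}\le\varphi(x+\delta)-\delta i\ell+1/\delta .$$

The variable $U_i$ depends on at most $(i+1)\ell$ slots. Changing all the services in one slot changes $U_i$ by at most $1$, because each sum in the definition of $S$ uses only one link per slot. Set $\beta=\delta^2\ell/2$, which lies in $[1/(2H),1]$. The moment generating function form of the bounded differences inequality [14] gives
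$$\mathbb Ee^{\delta(U_i-\mathbb EU_i)}\le e^{\delta^2(i+1)\ell/8}\le e^{\beta(i+1)}.$$
By Jensen's inequality,
$$e^{\delta F(x)}\le\sum_{i\ge0}\mathbb Ee^{\delta U_i}\le e^{\delta\varphi(x+\delta)+1}\sum_{i\ge0}e^{-2\beta i+\beta(i+1)}=\frac{e^{\delta\varphi(x+\delta)+1+\beta}}{1-e^{-\beta}}.$$
Finally, $\beta\le1$ and $1/(1-e^{-\beta})\le1+1/\beta\le1+2H$. Taking logarithms proves (b). ∎

For identical links we need a bound on $g$ that holds for all $n$ and $H$ simultaneously.

**Proposition 3.** *For $H$ Bernoulli$(\mu)$ links with $v=\mu(1-\mu)>0$, and every $n\ge1$,*
$$g(n)\le\mu n+(1-\mu)H-2\sqrt{vHn}+12\sqrt{vn}\,H^{-1/6}+H^{1/3}.$$

*Proof.* Let $p_0,\dots,p_{H-1}$ be the orthonormal (Krawtchouk) polynomials for the weight $\omega$ of Lemma 3. For an integer $s\ge0$, let $G_s$ be the matrix with entries $\sum_{y>s}p_i(y)p_j(y)\omega(y)$. Lemma 3 and the Cauchy–Binet formula give
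$$\mathbb P(S(n)>s)=\det G_s .$$
All eigenvalues of $G_s$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue. Hence $\det G_s\le u^{\mathsf T}G_su$ for every unit vector $u$. Summing over $s$ gives
$$g(n)\le u^{\mathsf T}Ju,\qquad J_{ij}:=\sum_yy\,p_i(y)p_j(y)\omega(y).$$
By the three-term recurrence for the Krawtchouk polynomials, $J$ is tridiagonal, with
$$J_{jj}=\mu(N-j)+(1-\mu)j,\qquad J_{j-1,j}=\sqrt{vj(N-j+1)}.$$

Let $m=\lceil H^{1/3}\rceil$, and consider the block of indices $H-m,\dots,H-1$. Its diagonal entries are at most $\mu n+(1-\mu)H+H^{1/3}$. Its entries next to the diagonal are at least $\sqrt{vHn}\,(1-H^{-2/3})$.

Take $u$ supported on this block, with coordinates proportional to $(-1)^i\sin(\pi i/(m+1))$ for $i=1,\dots,m$. Adjacent coordinates have opposite signs, and their products sum to $-\cos(\pi/(m+1))$. This cosine is nonnegative and at least $1-5H^{-2/3}$. Therefore
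$$u^{\mathsf T}Ju\le\mu n+(1-\mu)H+H^{1/3}-2\sqrt{vHn}\,(1-6H^{-2/3}).\qquad∎$$

Now take $H$ links with a common distribution $\nu$ of mean $\mu$ and variance $v>0$. For $0\le x<\mu$, define
$$\theta=\mu-x,\qquad f(x)=\frac v\theta-\frac v\mu,\qquad\Delta=\frac{H^{1/3}}\theta,$$
$$n_*=\frac{vH}{\theta^2},\qquad n_0=\lceil n_*\rceil,\qquad w=\lceil\Delta^2\rceil .$$

**Proposition 4.** *Suppose that $\nu$ is on–off or that $\theta\ln(2+H/\theta)\le H^{-2/3}$. There is a constant $C$, depending only on $\nu$ and $C_a$, such that:*

*(a) $xn-g(n)\ge Hf(x)-C\Delta$ for all integers $n\in[n_0,n_0+2w]$;*

*(b) $F(\xi)\le Hf(x)+C\Delta$ for every input of mean $x$ and variance at most $C_a^2$.*

The proof borrows two ideas. One is to compare with stationary systems whose rates are perturbed on the scale $H^{-1/3}$ [10]. The other is to change the weight distribution by strong approximation [15], [16].

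*Proof.* The value of $C$ may change from line to line. Since $\Delta\ge H^{1/3}/\mu$, the integers in (a) satisfy
$$0\le n-n_*\le C\Delta^2,\qquad n\le CH/\theta^2 .\tag{5}$$

*Step 1: part (a) for on–off links.* Rescaling inputs and services preserves $n_*$ and changes $\Delta$ by a constant factor. We may therefore assume that the links are Bernoulli and that $n$ satisfies (5). Proposition 3 then rearranges to
$$xn-g(n)\ge Hf(x)-\theta(\sqrt n-\sqrt{n_*})^2-12\sqrt{vn}\,H^{-1/6}-H^{1/3}.$$
Use $(\sqrt n-\sqrt{n_*})^2\le(n-n_*)^2/n_*$ and (5). Each subtracted term is at most $C\Delta$.

*Step 2: part (b) for on–off links.* Again assume Bernoulli links. For $0\le y<\mu$, let $B_y(n)$ be the partial sums of an independent Bernoulli$(y)$ sequence, and let $M_y=\sup_n[B_y(n)-S(n)]$. Lemma 2 gives $\mathbb EM_y=Hf(y)$. For every $n$,
$$Y(n)\le M_y+A(n)-B_y(n).\tag{6}$$

Set $\delta=1/(2\Delta)\le\theta/2$, $y_+=x+\delta$ and $y_-=(x-\delta)^+$. Let $U_+=\sup_{n\ge n_0}Y(n)$ and $U_-=\max_{n\le n_0}Y(n)$. Apply (6) with $y_\pm$, and apply Lemma 1 to the walk $A-B_{y_\pm}$, read forwards from $n_0$ for $U_+$ and backwards for $U_-$. This gives
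$$\mathbb EU_\pm\le Hf(y_\pm)-(y_\pm-x)n_0+C/\delta .$$
If $y_-=0$, the same bound holds without Lemma 1, since $A$ is nondecreasing.

For $y=y_\pm$, direct calculation gives
$$Hf(y)-Hf(x)-(y-x)n_*=\frac{Hv(y-x)^2}{\theta^2(\mu-y)}\le\frac{2Hv\delta^2}{\theta^3}=\frac{v\Delta}2 .$$
Thus $\mathbb EU_\pm\le Hf(x)+C\Delta$. Both $U_+$ and $U_-$ are at least $Y(n_0)$, so
$$\sup_nY(n)=\max(U_+,U_-)\le U_++U_--Y(n_0).$$
Taking expectations and using (a) proves (b).

*Step 3: general links.* The hypothesis now says that $H\ln(2+H/\theta)\le\Delta$. Let $\tilde\nu$ be the on–off distribution on $\{0,\mu+v/\mu\}$ with mean $\mu$. Its variance is $v$, so it has the same function $f$.

Independently for each link $h$, couple the partial sums $W_h$ and $\tilde W_h$ of the two service sequences, read backwards from time $0$, through a common Gaussian walk. By Lemma 4 and a union bound over $j$, for a large enough constant $C'$ the variable
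$$\zeta_h:=\sup_{j\ge0}\big[|W_h(j)-\tilde W_h(j)|-C'\ln(j+2)\big]^+$$
has mean at most $C$. Each sum in the definition of $S(n)$ consists of one increment of each $W_h$. Hence, for all $n$,
$$|S(n)-\tilde S(n)|\le2C'H\ln(n+2)+2\sum_h\zeta_h .\tag{7}$$
Under (5), the right side has mean at most $CH\ln(2+H/\theta)\le C\Delta$. This proves (a).

For (b), let $\eta=\theta^2/(2\mu)\le\theta/2$. Concavity of the logarithm gives
$$2C'H\ln(n+2)\le\eta n+2C'H\ln(2+2C'H/\eta)\le\eta n+C\Delta .$$
By (7) and Step 2,
$$F(\xi)\le\tilde F(\xi+\eta)+C\Delta\le Hf(x+\eta)+C\Delta .$$
Finally, $Hf(x+\eta)-Hf(x)\le Hv/\mu\le C\Delta$. ∎

### C. The Gap for Arbitrary Links

**Theorem 1.** *In every network of $K$ non-overlapping paths as in Section II,*
$$D^*-D_{\rm opt}\le(5K^2C_0^2+KV)\,\frac{\sqrt{HL}}\epsilon,\qquad L=2+\ln(2H+1).$$

The links may all have different distributions, and the load may be anywhere below capacity. Once a learning algorithm has found the optimal static policy, Theorem 1 limits the further improvement available from queue feedback, prediction, or computation.

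*1) Proof of Theorem 1:* By Proposition 1, it suffices to bound $D^*-\Phi(\lambda)$. A path that is given rate zero contributes nothing to either quantity.

Suppose first that $H<L$. The numbers $(\mu_k-\epsilon/K)^+$ sum to at least $\lambda$, so we can choose static rates below them that sum to $\lambda$. Apply (3) with $\delta=\epsilon/(2K)$, followed by Proposition 2(a). This gives
$$D^*\le\frac{K^2C_0^2H}{2\epsilon}+\frac{KV}\epsilon,$$
which is within the claimed bound.

Now suppose that $H\ge L$, and set $\delta=\frac\epsilon{4K}\sqrt{L/H}$, so that $2K\delta\le\epsilon/2$. Choosing rates below $(\mu_k-\epsilon/(2K))^+$ and using Proposition 2(a) gives
$$\Phi(\lambda+\epsilon/2)\le\frac{K^2C_0^2H}{2\epsilon}.$$
Since $\Phi$ is convex and nonnegative,
$$\Phi(\lambda+2K\delta)\le\Phi(\lambda)+\frac{4K\delta}\epsilon\,\Phi(\lambda+\epsilon/2)\le\Phi(\lambda)+\frac{K^2C_0^2\sqrt{HL}}{2\epsilon}.\tag{8}$$

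Take any rates $y_k\ge0$ with sum $\lambda+2K\delta$ and $\sum_k\varphi_k(y_k)<\infty$. Then $y_k\le\mu_k$. Choose $0\le x_k\le(y_k-2\delta)^+$ with sum $\lambda$, and route statically with $r_k=x_k/\lambda$. Whenever $x_k>0$, (3) and Proposition 2(b) give
$$F_k(a_k)\le\varphi_k(y_k)+\frac{C_0^2L}\delta+\frac{\operatorname{Var}a_k}{2\delta}.$$
Sum over $k$ and take the infimum over the $y_k$. Since $L\ge2$,
$$D^*\le\Phi(\lambda+2K\delta)+\frac{KC_0^2L+V/2}\delta\le\Phi(\lambda+2K\delta)+(4K^2C_0^2+KV)\frac{\sqrt{HL}}\epsilon .$$
Combining this with (8) proves the theorem. ∎

### D. The Exact Order for Paths of Identical Links

Let $f_k$ be the function $f$ of path $k$, and define
$$\Psi:=\min\Big\{\sum_kf_k(x_k):0\le x_k<\mu_k,\ \sum_kx_k=\lambda\Big\}.$$

To improve on a static policy $\boldsymbol r$, we use a standard weighted round-robin rule, which we call the *deficit policy*. It keeps counters $d_k$, initially zero. In each slot it adds $r_ka(t)$ to every $d_k$, sends all arrivals to a path with the largest counter, and subtracts $a(t)$ from that counter.

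**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) There is a constant $C$, depending only on $K$, $\nu_1,\dots,\nu_K$ and $C_a$, such that*
$$H\Psi-\frac{CH^{1/3}}\epsilon\le D_{\rm opt}\le D^*\le H\Psi+\frac{CH^{1/3}}\epsilon .$$

*(b) Suppose also that $\lambda\ge\lambda_0>\max_k\mu_k$. There are $\kappa>0$ and $H_0$, depending on the same data and on $\lambda_0$, with the following property. For $H\ge H_0$ and every $\boldsymbol r$ with $\lambda r_k<\mu_k$ for all $k$, the deficit policy has cost at most $D(\boldsymbol r)-\kappa H^{1/3}/\epsilon$.*

*Under the hypotheses of (b), both $D^*/D_{\rm dyn}$ and $D^*/D_{\rm opt}$ equal $1+\Theta(H^{-2/3})$ for large $H$, uniformly in $\epsilon$.*

In this setting, removing the randomness from the routing decisions already obtains a constant fraction of the saving available to a policy that knows the future.

*1) Proof of Theorem 2(a):* For rates $0\le x_k<\mu_k$ with sum $\lambda$, every $\theta_k=\mu_k-x_k$ is at most $\epsilon$. The function $\theta\ln(2+H/\theta)$ is increasing, so Proposition 4 applies whenever $\theta_k\le\epsilon$. Since $1/\theta_k=f_k(x_k)/v_k+1/\mu_k$, it gives
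$$(H-CH^{1/3})f_k(x_k)-CH^{1/3}\le\varphi_k(x_k),\tag{9}$$
$$F_k(a_k)\le(H+CH^{1/3})f_k(x_k)+CH^{1/3}.\tag{10}$$

Applying (10) at a minimizer for $\Psi$ gives $D^*\le H\Psi+CH^{1/3}(\Psi+K)$.

If $H>CH^{1/3}$, letting $x_k\uparrow\mu_k$ in (9) shows that $\varphi_k(\mu_k)=\infty$. Only rates $x_k<\mu_k$ then matter in $\Phi(\lambda)$, and summing (9) gives
$$\Phi(\lambda)\ge H\Psi-CH^{1/3}(\Psi+K).$$
If $H\le CH^{1/3}$, this inequality holds because its right side is negative.

The rates $x_k=\lambda\mu_k/\sum_j\mu_j$, together with $\epsilon\le\sum_j\mu_j$, show that $\Psi+K\le C/\epsilon$. Proposition 1 completes the proof. ∎

*2) Proof of Theorem 2(b):* After each slot the counters sum to zero. Only a nonnegative counter is ever decreased, so $-C_a\le d_k\le(K-1)C_a$. In any time interval, path $k$ therefore receives at most $KC_a$ packets more than the fraction $r_k$ of all arrivals. By (1), the deficit policy has cost at most
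$$\sum_kF_k(r_ka)+K^2C_a .\tag{11}$$

Let $\mathcal F$ be the $\sigma$-field generated by the total arrivals and all services. Under static routing, $\mathbb E[a_k(t)\mid\mathcal F]=r_ka(t)$. Jensen's inequality therefore gives $F_k(a_k)\ge F_k(r_ka)$ for every $k$.

We strengthen this inequality for a path with the largest $r_k$. For this path, $1/K\le r_k\le\max_j\mu_j/\lambda_0<1$, so $r_k(1-r_k)$ is bounded away from zero. Use the notation of Proposition 4 with $x=\lambda r_k$.

Let $Y$ and $Y'$ correspond to the inputs $a_k$ and $r_ka$, and put $R=Y-Y'$. Given $\mathcal F$, the process $R$ has independent centered increments bounded by $C_a$. Under either routing convention, the increment from slot $t$ has conditional variance at least $r_k(1-r_k)a(t)$.

By (3) and Proposition 2(a), $\sup_n[Y'(n)+\delta n]$ is almost surely finite for small $\delta>0$. Hence $M':=\sup_nY'(n)$ is attained. Let $\tau$ be the first index attaining it, and define
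$$G_-=M'-Y'(n_0),\qquad G_+=M'-Y'(n_0+2w),$$
$$X_-=R(n_0)-R(n_0+w),\qquad X_+=R(n_0+2w)-R(n_0+w).$$
The variables $\tau$, $M'$ and $G_\pm$ are $\mathcal F$-measurable, and $G_\pm\ge0$. The two parts of Proposition 4 give $\mathbb EG_\pm\le C_1\Delta$ for a constant $C_1$.

Suppose that $\tau\le n_0+w$. Comparing the two indices $\tau$ and $n_0+2w$ gives
$$\sup_nY(n)\ge M'+R(\tau)+[R(n_0+2w)-R(\tau)-G_+]^+ .$$
Condition on $\mathcal F$. The term $R(\tau)$ has mean zero, and Jensen's inequality lets us discard the increments between $\tau$ and $n_0+w$. Thus
$$\mathbb E[\sup_nY(n)\mid\mathcal F]\ge M'+\mathbb E[(X_+-G_+)^+\mid\mathcal F].\tag{12}$$
If $\tau>n_0+w$, comparing $\tau$ with $n_0$ gives (12) with $X_-$ and $G_-$ instead.

Let $\mathcal A\in\mathcal F$ be the event that both $G_\pm\le8C_1\Delta$ and that each of the two windows defining $X_\pm$ contains at least $\lambda w/2$ arrivals. Note that $w\ge\Delta^2\ge H^{2/3}/\mu_k^2$. The Markov and Chebyshev inequalities give $\mathbb P(\mathcal A)\ge1/2$ for large $H$.

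On $\mathcal A$, both $X_\pm$ have conditional variance at least $\kappa_1^2\Delta^2$, for a constant $\kappa_1>0$. With $\mathcal N$ standard normal, the Berry–Esseen theorem gives
$$\mathbb P\big(X_\pm\ge(8C_1+1)\Delta\mid\mathcal F\big)\ge\mathbb P\Big(\mathcal N\ge\frac{8C_1+1}{\kappa_1}\Big)-\frac{C_a}{\kappa_1\Delta}.$$
For large $H$ the right side is at least a constant $\kappa_2>0$. Taking expectations in (12),
$$F_k(a_k)-F_k(r_ka)\ge\frac{\kappa_2\Delta}2\ge\frac{\kappa_2H^{1/3}}{2\epsilon}.$$
Since $\epsilon\le\sum_j\mu_j$, the term $K^2C_a$ in (11) is at most half of this for large $H$. This proves (b).

For the ratios, note that $f_k(x_k)=v_kx_k/(\mu_k\theta_k)$, so $\Psi\ge\lambda_0\min_k(v_k/\mu_k)/\epsilon$. By (a), all three optimal costs are $\Theta(H/\epsilon)$ for large $H$. By (a) and (b), both gaps are $\Theta(H^{1/3}/\epsilon)$. ∎

## V. Evaluation on Example Networks

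We now apply the bounds to three kinds of network suggested by the experiments in [1]. All conclusions in this section are analytical.

### A. Scenario I: From Parallel Links to Parallel Paths

Theorem 1 yields ratio bounds without Condition 2.

**Corollary 1.** *Assume Condition 1 and $H\ge2$.*

*(a) Fix the arrival and link distributions. If $\lambda$ exceeds the sum over $k$ of the smallest value in the support of $\nu_k$, then $D^*/D_{\rm opt}\le1+O(\sqrt{\ln H/H})$ as $H\to\infty$.*

*(b) Let $\gamma=\min_k\mathbb E|c-c'|$, where $c,c'$ are independent with distribution $\nu_k$. If $\epsilon/K\le\gamma/12$, then for an absolute constant $C$,*
$$\frac{D^*}{D_{\rm opt}}\le1+C\,\frac{C_0^2+V/K}{\gamma^2}\sqrt{\frac LH}.$$

*Proof.* By Theorem 1 and Proposition 1, it suffices to bound $\Phi(\lambda)$ from below.

(a) Let $m_k(b)$ be the expected minimum of $b$ independent samples from $\nu_k$. Fix $b$ such that $\sum_km_k(b)<\lambda$, and let $n=\lfloor H/b\rfloor$. In slot $i$, choose the link with the smallest service among the $i$-th group of $b$ consecutive links. This shows $g_k(n)\le nm_k(b)$. Hence $\Phi(\lambda)\ge n(\lambda-\sum_km_k(b))$, which is of order $H$.

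(b) Group the links into $P=\lfloor H/2\rfloor$ consecutive pairs, and take $P$ consecutive windows of $m$ slots. In the $i$-th window, choose the link of the $i$-th pair with the smaller total service. The differences $c_j-c_j'$ are symmetric, so the Khintchine inequality (with constant $1/\sqrt2$) and the Cauchy–Schwarz inequality give $\mathbb E|\sum_{j\le m}(c_j-c_j')|\ge\gamma\sqrt{m/2}$. Therefore
$$g_k(Pm)\le P\big(\mu_km-\gamma\sqrt{m/8}\big).$$

Let $\theta=2\epsilon/K$. For rates $x_k\le\mu_k$ with sum $\lambda$, at least $K/2$ paths have $\mu_k-x_k\le\theta$. Put $m_*=\gamma^2/(32\theta^2)\ge1$ and $m=\lfloor m_*\rfloor$. Each of these paths satisfies
$$\varphi_k(x_k)\ge P\theta\,(2\sqrt{mm_*}-m)\ge P\theta m_*/2 .$$
Since $P\ge H/3$, we obtain $\Phi(\lambda)\ge K^2H\gamma^2/(768\epsilon)$. ∎

Part (a) covers longer versions of the three-path network of [1] at its medium and high loads, with the Poisson services truncated. Our constants are too large to give a useful numerical bound at the four hops simulated there.

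For part (b), take Bernoulli$(1/2)$ links, one routing draw per packet, $\operatorname{Var}a\le\lambda$, and $\epsilon\le K/24$. Then $V/K\le1$, so the ratio is bounded by an absolute constant for all $K$ and all $H\ge2$. For $H=1$, the heavy-traffic ratio is of order $K$ [4].

### B. Scenario II: A Deterministic Path and a Random Path

The next example shows that Theorem 1 is tight in $H$ and $\epsilon$ up to the factor $\sqrt L$. It also shows that Theorem 2 fails if one of the variances is zero.

**Proposition 5.** *Let path 1 have $H$ deterministic links of rate $1$, and let path 2 have $H$ Bernoulli$(1/2)$ links. Let $a(t)-1$ be Bernoulli$(y)$, where $y=1/2-\epsilon$ and $0<\epsilon\le1/4$. Then, for an absolute constant $C$,*
$$D^*-D_{\rm dyn}\ge\frac{\sqrt H}{4\epsilon}-\frac{CH^{1/3}}\epsilon .$$

*Proof.* Send the first packet of each slot on path 1 and the second, if there is one, on path 2. By Lemma 2 this policy costs $Hf_2(y)$.

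An admissible static policy has rates $1-\delta$ and $y+\delta$, with $0<\delta<\epsilon$. Then $r_1\ge1/2$, so path 1 receives two packets with probability $p\ge yr_1^2\ge1/16$. Its first queue is a birth–death chain with up probability $p$ and down probability $p+\delta$. Its mean length is $p/\delta\ge1/(16\delta)$.

For path 2, apply Proposition 4(a) at rate $y$, where $n_0\ge H/(4\epsilon^2)$. The backlog of this path is at least
$$(y+\delta)n_0-g_2(n_0)\ge Hf_2(y)-\frac{CH^{1/3}}\epsilon+\frac{\delta H}{4\epsilon^2}.$$
The claim follows from $\frac1{16\delta}+\frac{\delta H}{4\epsilon^2}\ge\frac{\sqrt H}{4\epsilon}$. ∎

### C. Scenario III: Join-the-Shortest-Queue

The generalized JSQ policy of [1] sends the arrivals of each slot to a path with the smallest total backlog. It equalizes the backlogs of the paths, whereas the minimizer for $\Psi$ equalizes their marginal costs.

**Proposition 6.** *Assume Condition 1 with fixed on–off distributions of positive variance. Fix an arrival distribution with $\epsilon<\mu_{\min}:=\min_k\mu_k$. Then*
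$$\liminf_{H\to\infty}\frac{D^{\rm JSQ}}{D^*}\ge\frac{K\left(\sum_kv_k-C_0\epsilon\right)}{\left(\sum_k\sqrt{v_k}\right)^2}.$$

*Proof.* Let $e_k=Z_k-\frac1K\sum_jZ_j$ and $m=-\min_ke_k\ge0$. Given the current state, the expected number of departures from path $k$ lies in $[0,\mu_k]$, and all arrivals join a path with $e_k=-m$. At least one $e_k$ is nonnegative. The one-slot drift of $\sum_ke_k^2$ is therefore at most
$$-2\lambda m+2m\sum_{k:e_k<0}\mu_k+C\le-2(\mu_{\min}-\epsilon)m+C,$$
where $C$ does not depend on $H$. Summing over time shows that the time average of $\mathbb Em$ is $O(1)$, uniformly in $H$.

Since $e_k\le Km$, we have $\sum_jZ_j\ge KZ_k-K^2m$ for every $k$. By Proposition 1, there are rates $x_k$ with sum $\lambda$ such that
$$D^{\rm JSQ}\ge K\max_k\varphi_k(x_k)-O(1).$$
For large $H$ we may assume that all $x_k<\mu_k$, since otherwise the right side is infinite by (9). As $\sum_k\theta_k=\epsilon$, some path has $v_k/\theta_k\ge\sum_jv_j/\epsilon$. Also $v_k/\mu_k\le C_0$. Hence (9) gives
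$$\liminf_{H\to\infty}D^{\rm JSQ}/H\ge K\Big(\sum_jv_j/\epsilon-C_0\Big).$$

By Theorem 2(a), $D^*/H\to\Psi$. The choice $\theta_k=\epsilon\sqrt{v_k}/\sum_j\sqrt{v_j}$ is feasible and shows that $\Psi\le(\sum_k\sqrt{v_k})^2/\epsilon$. ∎

If the variances are not all equal, the bound exceeds $1$ for small $\epsilon$. It comes arbitrarily close to $K$ when one variance dominates and $\epsilon$ is small. In this setting it confirms the advantage over JSQ that was observed by simulation in [1].

## VI. Conclusion

We proved a lower bound on the delay of every routing policy on non-overlapping paths. It limits the improvement over the optimal static policy to $O(\sqrt{H\ln H}/\epsilon)$, which is tight up to $\sqrt{\ln H}$. Under Conditions 1 and 2, when no single path can carry the load, the relative improvement has exact order $H^{-2/3}$.

We have not determined whether the logarithm in Theorem 1 is necessary, or whether Theorem 2 holds for all distributions of positive variance at a fixed load. Our results also do not cover overlapping paths.
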